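\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
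\allowdisplaybreaks

\begin{document}
\title{The Optimal Oracle-Efficient Regret\\ for Every Sequence of Distributional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online learning with an ERM oracle when the adversary must draw its $t$-th instance from a distribution in a known set $\fD_t$. Smoothed analysis, transductive learning with hints, and learning on a small domain are special cases. For \emph{every} sequence $\fD=(\fD_1,\dots,\fD_T)$ on a finite domain, we determine the optimal oracle-efficient regret over classes of VC dimension $d$ up to logarithmic factors, provided $d$ is at least polylogarithmic. The answer is a combinatorial quantity $\Lambda_d(\fD)$, the \emph{grid value}, whose definition involves no hypotheses, labels or algorithms. One algorithm with polynomially many oracle calls has regret $O(\Lambda_d\log T)$, also for real-valued classes and convex Lipschitz losses. Every learner with $Q$ calls, proper or improper, has regret $\Omega(\Lambda_d/\log^2(TQ))$.

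With $K$ hints per round the optimal regret is $\widetilde\Theta(\min\{T,\sqrt{dTK}\})$, and the lower bound holds against $\exp(\Omega(d/\log^3K))$ calls. This closes the $K^{1/4}$ gap left by Haghtalab, Han, Shetty and Yang, and answers their question about exponential dependence on $d$ up to logarithmic factors. For other constraints, such as periodic hints, our algorithm improves on their guarantees by a power of $T$.
\end{abstract}

\section{Introduction}

Against an unrestricted adversary, finite VC dimension does not suffice for online learning, and an empirical risk minimization (ERM) oracle does not make online learning efficient~\cite{HK16}. Haghtalab, Han, Shetty and Yang~\cite{HHSY22} showed that both obstacles recede once the instances are constrained. For a binary class of VC dimension $d$, they obtained oracle-efficient regret of about $\sqrt{dT}\,\sigma^{-1/4}$ against $\sigma$-smooth adversaries, $\sqrt{dTK}$ when each instance is one of $K$ hints announced in advance, and $\sqrt T(d|\cX|)^{1/4}$ on a finite domain $\cX$.

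These bounds come from two different algorithms, and their exponents differ even though smoothness acts much like $1/\sigma$ random hints. They also concern just three of the many ways in which a learner may know something about its future inputs. The general question behind them is the following.
\begin{quote}\centering
\emph{Given a restriction on the adversary's instances, what is the smallest regret\\ that a learner can guarantee through an offline optimization oracle?}
\end{quote}

\paragraph{Constrained Adversaries.}
We allow any restriction of the form $x_t\sim\cD_t\in\fD_t$, where $\fD_1,\dots,\fD_T$ are known sets of distributions. Models of this kind go back to~\cite{RST11}, and~\cite{HHSY22} define admissibility at this level of generality. The sets can change with time and overlap in any pattern. The adversary picks $\cD_t$ adaptively and does not disclose it. The labels are unrestricted.

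\paragraph{Oracle Complexity.}
A learner that can list a binary class has regret $O(\sqrt{dT\log|\cX|})$ by running Hedge, whatever the constraints. Listing the class may take $|\cX|^{\Theta(d)}$ oracle calls. With polynomially many calls the optimal regret is far more sensitive to the constraints, and we determine this dependence.

\subsection{Main Results}

Cut the horizon into $B$ windows. Suppose that in every window the adversary has $B$ options, that each option spreads the instances of the window evenly over $d$ cells, and that all $dB^2$ cells are disjoint. We call such a pattern a grid and give it the value $\sqrt{dTB}$ (for $B\le T/d$). The grid value $\Lambda_d(\fD)$ is the best value of a grid that the constraints permit, where uneven and partly filled grids also count (Definition~\ref{def:grid}).

Let $\mathrm{R}(\fD,d,Q)$ be the minimax expected regret of learners that make at most $Q$ oracle calls, over binary classes of VC dimension at most $d$. Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

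\begin{theorem}[Characterization of Oracle-Efficient Regret]\label{thm:main}
There are absolute constants $c,C>0$ such that for every finite $\cX$, every constraint sequence $\fD$, every $Q\ge(T\log(e|\cX|))^C$ and every $d$ with $C\log^4(TQ)\le d\le T$,
\[
\frac{c\,\Lambda_d(\fD)}{\log^2(TQ)}\;\le\;\mathrm{R}(\fD,d,Q)\;\le\;C\,\Lambda_d(\fD)\log T .
\]
\end{theorem}

Some lower bound on $d$ is needed, since otherwise $Q$ calls may suffice to list the class. Table~\ref{tab} evaluates $\Lambda_d$ in several settings.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}\toprule
Constraint & Grid value & Upper bound from \cite{HHSY22}\\\midrule
Arbitrary $\fD_1,\dots,\fD_T$ & $\Lambda_d(\fD)$ & \\
$K$ hints, disjoint across rounds & $\sqrt{dTK}$ & $\sqrt{dTK}$\\
$K$ hints, repeating with period $P$ & $\sqrt{dT}K^{1/4}+\sqrt{dPK}$ & $\min\{\sqrt{dTK},\sqrt T(dPK)^{1/4}\}$ (binary)\\
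$\sigma$-smooth & $\sqrt{dT}\sigma^{-1/4}$ & $\sqrt{dT}\sigma^{-1/4}$ (binary), $\sqrt{dT/\sigma}$ (real)\\
$\sigma$-smooth, $S$ successive base measures & $\sqrt{dT}\min\{\sigma^{-1/2},(S/\sigma)^{1/4}\}$ & $\sqrt{dT}(S/\sigma)^{1/4}$ (binary)\\
None & $\sqrt T(d|\cX|)^{1/4}$ & $\sqrt T(d|\cX|)^{1/4}$ (binary)\\\bottomrule
\end{tabular}
\caption{\small Every entry is capped at $T$. Up to logarithmic factors, the middle column is the optimal oracle-efficient regret for both binary and real-valued classes. Proposition~\ref{prop:examples} describes the settings precisely.}\label{tab}
\end{table}

\paragraph{Upper Bound and Algorithm.}
Our learner follows a perturbed leader, with a Poisson perturbation whose intensity it adjusts during play. Its regret is $O(G\Lambda_d\log T)$ for every class of pseudo-dimension $d\ge1$ and every convex $G$-Lipschitz loss. For classification it is proper. It uses $\fD$ only through $O(\log T)$ reference measures, which take the place of the base measure of smoothed analysis. The improvement can be large: for hints of period $P$ with $K=P=T^{2/3}$ and polylogarithmic $d$, the bounds of~\cite{HHSY22} give $\widetilde O(T^{5/6})$ and ours gives $\widetilde O(T^{2/3})$.

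\paragraph{Lower Bounds.}
Our lower bounds apply to randomized improper learners with unlimited computation between calls. For $K$ hints,~\cite{HHSY22} proved a lower bound of $\sqrt{dT}K^{1/4}$ for their own algorithm. Theorem~\ref{thm:hints} proves $\widetilde\Omega(\min\{T,\sqrt{dTK}\})$ for every learner with at most $\exp(cd/\log^3K)$ calls, when $d\ge C\log^4K$. Thus the regret is linear for $T\le dK/\log^3K$. They asked whether time exponential in $d$ is necessary when $dK\gg T$; it is, up to a factor $\log^3K$ in the horizon and in the exponent. The same theorem covers smooth adversaries with $K\approx\sigma^{-1/2}$, and so confirms their conjectured factor $\sigma^{-1/4}$ up to logarithms.

Grids also explain the two exponents. New hints supply $K$ new options in every window, so $B=K$ is possible. A fixed base measure has room for only $1/\sigma$ options altogether, so $B^2=1/\sigma$.

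\subsection{Technical Overview}

\paragraph{A Class that Hides Its Future.}
We construct a class $\cG_1\cup\dots\cup\cG_B$ on a $B\times B$ grid. The members of $\cG_j$ are correct on all windows before $j$. On later windows they use random codewords, supported on sets of candidate points that halve as the window draws near. With overwhelming probability, a linear query does at least as well in $\cG_j$ as in any later layer, so the oracle never has to reveal a future label. The construction has $\log B$ levels, and a constant-factor loss per level would cost a power of $B$. We therefore prove the comparison with leading constant one (Lemmas~\ref{lem:code} and~\ref{lem:hide}).

\paragraph{Either a Grid or a Reference Measure.}
For each scale, a greedy sweep through time tries to assemble a grid of value greater than $\Lambda_d$. It must fail. What it leaves behind is a measure $\nu$ and a few time intervals, within each of which the adversary cannot put much mass on a $\nu$-small set.

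\paragraph{Removal and Refill.}
The regret that a perturbed leader incurs at $x$ is controlled by a curvature $\kappa(x)$. The same number is the rate at which the potential falls when perturbation is removed from $x$. Our learner removes perturbation wherever the curvature is high, before it knows where the adversary will play. Afterwards, high curvature is confined to a depleted set of small $\nu$-mass. When that set grows, the learner restores the perturbation. The gain from removing mass is linear in the mass, while the cost of restoring it is a square root. So each cycle leaves a surplus, and the surplus pays for the adversary's visits during that cycle.

\subsection{Related Works}

\paragraph{Oracle-Efficient Algorithms.}
Perturbed leaders were analyzed in~\cite{KV05}, and we use the potential-based view of~\cite{ALST14}. Random playout~\cite{CS11,RSS12} spends its perturbation on a fixed schedule. The Poisson perturbation is from~\cite{HHSY22}, where its intensity is constant. Oracle-efficient smoothed learning was developed independently in~\cite{BDGR22}. Recent work treats unknown base measures~\cite{VBRS26} and stochastic inputs with adversarial outputs~\cite{BH26}.

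\paragraph{General Distributional Constraints.}
Blanchard, Shetty and Rakhlin~\cite{BSR26} characterize the time-invariant families under which all VC classes are statistically learnable. Their fragmentation number counts disjoint sets that can carry substantial mass, and is the closest relative of $\Lambda_d$. Their greedy construction of a dominating measure is a precedent for Lemma~\ref{lem:reference}, including the way sets are made disjoint. Our results concern oracle complexity and allow the constraints to vary with time.

\paragraph{Oracle Lower Bounds.}
Hiding a chain of increasingly accurate hypotheses is an idea of~\cite{HK16}. It was adapted in~\cite{HHSY22,BDGR22} to give running time lower bounds, polynomial in $1/\sigma$, for proper smoothed learners. Other lower bounds concern Littlestone classes and transductive learning~\cite{AHR25}, and learners that may query only sampled points~\cite{VSGR26}.

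Closest to Section~\ref{sec:lower} is the work of Wu~\cite{Wu26}. He shows that with a known instance sequence and polynomially many calls, realizable learning can require $\Omega(\sqrt{T\log|\cH|})$ mistakes when $\log|\cH|$ is a power of $T$. Three ingredients of our proof appear there: comparison sets that meet every large halfspace, recursive embedding on random coordinates, and coupling with a reference execution. We add the comparison with leading constant one, the arrangement along hints, and the transfer to arbitrary constraints.

\section{Preliminaries}

Throughout, $\cX$ is finite, $T\ge2$, and $\log$ is the natural logarithm. We view a measure $m$ on $\cX$ as a nonnegative vector, with total mass $|m|$. The unit vector at $x$ is $\be_x$.

A \emph{constraint sequence} $\fD$ consists of nonempty sets $\fD_1,\dots,\fD_T$ of distributions on $\cX$. In round $t$ the adversary, knowing the past, selects $\cD_t\in\fD_t$. The learner sees $x_t\sim\cD_t$ and predicts $\widehat y_t\in[-1,1]$. The adversary selects $y_t$ knowing $x_t$ but not $\widehat y_t$, and then both are revealed. For a class $\cH\subseteq[-1,1]^\cX$, the regret is
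\[
\sum_{t=1}^Tl(\widehat y_t,y_t)-\min_{h\in\cH}\sum_{t=1}^Tl(h(x_t),y_t).
\]
We assume that $\cH$ is closed and that $l(\cdot,y)$ is convex and $G$-Lipschitz. In \emph{binary classification}, hypotheses and labels take values in $\{\pm1\}$ and $l(\widehat y,y)=(1-\widehat yy)/2$. With \emph{$K$ hints}, $\fD_t$ contains all distributions on a known set $Z_t$ of size $K$. For a \emph{$\sigma$-smooth} adversary, $\fD_t=\{\cD:\cD\le\mu/\sigma\}$ for a known distribution $\mu$.

\begin{definition}[Optimization Oracle]
An oracle for $\cH$ is a map $\opt:\R^\cX\to\cH$ such that $\opt(w)$ maximizes $\ip wh$ over $h\in\cH$. A \emph{$Q$-query learner} knows $\fD$ and $d$, has access to $\cH$ only through an oracle, and makes at most $Q$ calls in every execution.
\end{definition}

A query is given by listing its nonzero entries. For a binary class and integer $w$, it is an ordinary ERM call on a labeled multiset. For real-valued classes it is weighted ERM with a linear loss, as in~\cite{BDGR22}. A learner must work with every valid oracle. In the lower bounds it may submit any real vector and read the entire hypothesis returned.

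\subsection{The Grid Value}

For an interval $W\subseteq[T]$, let $\cM(W)=\{\sum_{t\in W}\cD_t:\cD_t\in\fD_t\}$. We call its elements \emph{loads}. Put $\psi(u)=\min\{u,\sqrt u\}$.

\begin{definition}[Grid Value]\label{def:grid}
A \emph{$d$-grid of order $B$} consists of a partition of $[T]$ into nonempty consecutive intervals $W_1,\dots,W_B$, loads $m_{j,i}\in\cM(W_j)$ for $j,i\in[B]$, and pairwise disjoint, possibly empty, cells $C_{j,i,c}\subseteq\cX$ for $(j,i,c)\in[B]\times[B]\times[d]$. Its value is
\[
\frac1B\sum_{j,i,c}\psi\big(m_{j,i}(C_{j,i,c})\big).
\]
The \emph{grid value} $\Lambda_d=\Lambda_d(\fD)$ is the supremum of the values of $d$-grids of all orders.
\end{definition}

\begin{lemma}\label{lem:basic}
We have $\sqrt T\le\Lambda_d\le T$. If $d'\le d$, then $\Lambda_d\le\sqrt{\lceil d/d'\rceil}\,\Lambda_{d'}$.
\end{lemma}
\begin{proof}
The grid of order one with the single nonempty cell $\cX$ has value $\sqrt T$. The bound $T$ follows from $\psi(u)\le u$ and $|m_{j,i}|=|W_j|$. For the last claim, merge the $d$ cells of each pair $(j,i)$ into $d'$ groups of at most $p=\lceil d/d'\rceil$ cells. If the masses in a group add up to $n$, their $\psi$-values add up to at most $\min\{n,\sqrt{pn}\}\le\sqrt p\,\psi(n)$.
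\end{proof}

\section{Lower Bounds for Hints and General Constraints}\label{sec:lower}

This section proves the following two theorems from one construction. In both, $c,C>0$ are absolute constants, the task is binary classification, and the adversary is oblivious.

\begin{theorem}[Exponential Lower Bound for Hints and Smoothness]\label{thm:hints}
Let $K\ge2$, $d\ge C\log^4K$ and $Q\le\exp(cd/\log^3K)$. Consider either the hints $Z_t=\{t\}\times[K]$, or a $\sigma$-smooth adversary with $\sigma\le K^{-2}$ and uniform base measure on a suitable finite domain. Every $Q$-query learner has expected regret at least
\[
c\min\Big\{T,\sqrt{dTK/\log^3K}\Big\}
\]
on some class of VC dimension at most $d$.
\end{theorem}

\begin{theorem}[Lower Bound for Arbitrary Constraints]\label{thm:lower}
Let $\fD$ be any constraint sequence, let $Q\ge1$, and let $C\log^4(TQ)\le d\le T$. Every $Q$-query learner has expected regret at least $c\Lambda_d/\log^2(TQ)$ on some class of VC dimension at most $d$.
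\end{theorem}

\subsection{Linear Queries on the Cube}

Let $\varphi(u)=\log\cosh u$. For a real vector $w$ and $k>0$, define
\[
q_k(w)=\inf_{\lambda>0}\frac{k+\sum_z\varphi(\lambda w_z)}{\lambda}.
\]
This is the Chernoff estimate for the best score among $e^k$ random sign vectors. The first lemma says that a single set of slightly more than $e^k$ vectors attains it in every direction. It is a variant of the estimate of~\cite{DFM92} for random polytopes.

\begin{lemma}[Comparison Sets]\label{lem:code}
For all $n\ge1$ and $k>0$ there is $\cC\subseteq\{\pm1\}^n$ with $\log|\cC|\le(\sqrt k+3)^2+\log(2(n+1)^2)$ such that $\max_{g\in\cC}\ip wg\ge q_k(w)$ for every $w\in\R^n$.
\end{lemma}

The second says that a product of several such sets rarely does better, when each is confined to a random fraction of its coordinates and these fractions add up to at most one.

\begin{lemma}[Random Restrictions]\label{lem:hide}
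Let a finite set be partitioned into groups $U_0,\dots,U_m$. Let $p_0=0$, and let $p_1,\dots,p_m\in(0,\frac12]$ have sum at most $1$. Form a set $O$ by including each point of $U_a$ independently with probability $p_a$. Let $f$ be a uniform sign vector independent of $O$. For $a\ge1$, let $\cA_a$ be a random list of sign vectors on $O\cap U_a$, of fixed length at most $e^\rho$, each entry of which is uniform given $O$. Let $\cA$ consist of the vectors that equal $f$ outside $O$ and equal some entry of $\cA_a$ on each $O\cap U_a$. If $\rho,\Delta>0$ and $k\ge\rho+\Delta+7\sqrt{k\Delta}$, then for every fixed $w$,
\[
\Pr\Big[\max_{g\in\cA}\ip wg>q_k(w)\Big]\le(m+1)e^{-\Delta}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:cube}.

\subsection{A Class that Hides Its Future}\label{sec:class}

Fix integers $B,s\ge1$ and a number $\Delta$ with
\begin{equation}\label{eq:Delta}
\Delta\ge\max\{s,\ \log(2(sB^2+1)^2)\}.
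\end{equation}
Let $L=\lceil\log_2B\rceil$ and $V=[B]\times[s]\times[B]$. The point $(j,a,i)$ is \emph{option} $i$ of \emph{slot} $a$ of \emph{block} $j$. All random choices below are independent.

Draw $f\in\{\pm1\}^V$ uniformly. Give each $z\in V$ a rank with $\Pr[\rk(z)\ge\ell]=2^{-\ell}$ for $\ell=0,1,\dots$. In every slot that has options of rank at least $L+1$, select one of them uniformly and call it the \emph{target} of the slot. The adversary will play the targets.

For a dyadic interval $I\subseteq[2^L]$, define its height by $h(I)=\log_2|I|$. Let $V_I$ be the set of points whose block is in $I$, and let
\[
O_I=\{z\in V_I:\rk(z)\ge L-h(I)\}.
\]
Put $k_h=100(h+1)^2\Delta$. Let $\cC_I\subseteq\{\pm1\}^V$ be a fixed comparison set with parameter $k_{h(I)}$, multiplied coordinatewise by a uniform sign vector $\zeta_I$. It still satisfies Lemma~\ref{lem:code}, because $q_k$ is invariant under changes of sign. By~\eqref{eq:Delta}, and since $\Delta\ge1$,
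\begin{equation}\label{eq:size}
\log|\cC_I|\le\big((10h(I)+13)^2+1\big)\Delta.
\end{equation}

For $j\in[B]$, let $\cI_j$ be the set of maximal dyadic intervals in $\{j+1,\dots,2^L\}$. Their heights are less than $L$ and increase strictly from left to right. Let $\cG_j$ consist of all $g\in\{\pm1\}^V$ that
\begin{itemize}[nosep]
\item take arbitrary values on the targets of block $j$,
\item agree on $O_I$ with some member of $\cC_I$, for every $I\in\cI_j$, and
\item agree with $f$ everywhere else.
\end{itemize}
Set $\cG=\cG_1\cup\dots\cup\cG_B$. Finally, let $\cF_j$ be the $\sigma$-field generated by
\begin{itemize}[nosep]
\item the ranks and targets in blocks $1,\dots,j$,
\item the numbers $\min\{\rk(z),L-h(I)\}$ for $I\in\cI_j$ and $z\in V_I$,
\item the values of $f$, except those on the targets of block $j$ and on $\bigcup_{I\in\cI_j}O_I$, and
\item the vectors $\zeta_I$ for $I\in\cI_1\cup\dots\cup\cI_j$.
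\end{itemize}

\begin{proposition}[Properties of the Class]\label{prop:class}
The following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $f\in\cG$ and $\log_2|\cG|\le300(L+1)^3\Delta$.
\item Each point of $V$ is a target with probability at least $1/(5B)$.
\item $\cG_1,\dots,\cG_j$ are $\cF_j$-measurable. Given $\cF_j$, the values of $f$ on the targets of block $j$ are independent uniform signs.
\item Given $\cF_j$ and these values, every fixed $w\in\R^V$ attains its maximum over $\cG$ in $\cG_1\cup\dots\cup\cG_j$, except with probability at most $2B^2e^{-\Delta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The sets $V_I$ with $I\in\cI_B$ are empty, so $f\in\cG_B$. The right side of~\eqref{eq:size} is at most $170(h(I)+1)^2\Delta$. Hence $\log|\cG|\le L+\Delta+170L^3\Delta\le170(L+1)^3\Delta$.

(ii) A slot has a target with probability $1-(1-2^{-L-1})^B\ge1-e^{-1/4}\ge1/5$, and its options are symmetric.

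(iii) Let $i<j$. Each $I'\in\cI_j$ lies in some $I\in\cI_i$, and then $O_{I'}\subseteq O_I$. The targets of block $j$ also lie in some $O_I$ with $I\in\cI_i$. So $\cF_j$ determines the sets $O_I$ for $I\in\cI_i$, and every value of $f$ that $\cG_i$ uses. It determines $\cG_j$ by definition. The set on which $\cF_j$ reveals $f$ is chosen independently of $f$, which gives the second claim.

(iv) Fix $j'>j$, and let $I^*\in\cI_j$ contain $j'$. Partition $V$ into the union of the first $j$ blocks and the sets $V_I$ for $I\in\cI_j$. Both $\cG_j$ and $\cG_{j'}$ are products over this partition, so we can compare their maxima part by part.

On the first $j$ blocks, $\cG_{j'}$ contains only $f$, which $\cG_j$ also allows. On each $V_I\setminus O_I$, both equal $f$. If $I$ is to the right of $I^*$, then $I\in\cI_{j'}$ and the two factors are identical. It remains to consider $O_I$ when $I$ is $I^*$ or lies to its left. Write $h=h(I)$. On $O_I$ the class $\cG_j$ scores at least $q_{k_h}(w|_{O_I})$. We bound the score of $\cG_{j'}$ there by Lemma~\ref{lem:hide} with $\rho=((10h+3)^2+1)\Delta$. Its numerical condition holds, since
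\[
k_h-\rho-\Delta-7\sqrt{k_h\Delta}=(70h+19)\Delta>0.
\]
Under our conditioning, $f$ is uniform on $O_I$. The ranks on $O_I$ are independent of $f$ and of each other, with $\Pr[\rk(z)\ge\ell]=2^{L-h-\ell}$ for $\ell\ge L-h$.

If $I$ is to the left of $I^*$, then $\cG_{j'}$ equals $f$ on $O_I$, and we apply the lemma with the single group $U_0=O_I$. If $I=I^*$, we divide $O_I$ into the following groups.
\begin{itemize}[nosep]
\item The points in blocks before $j'$ form $U_0$.
\item The points in block $j'$ form one group. Those of rank at least $L+1$ go into $O$, so $p=2^{-h-1}$. The list has $2^s$ entries, obtained from $f$ by flipping the targets of any subset of the slots. Each entry is uniform because $f$ is.
\item Each $I'\in\cI_{j'}$ inside $I$ gives one group. The points of $O_{I'}$ go into $O$, so $p=2^{h(I')-h}$. The list is $\cC_{I'}$ restricted to $O_{I'}$, and has length at most $e^\rho$ by~\eqref{eq:size}. Since $I'$ is a proper subinterval of $I$, it belongs to none of $\cI_1,\dots,\cI_j$. Thus $\zeta_{I'}$ is unrevealed and each entry is uniform.
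\end{itemize}
The heights $h(I')$ are distinct and less than $h$. So each probability $p$ is at most $1/2$, and their sum is at most $1$.

At most $h(I^*)$ intervals lie to the left of $I^*$, and for $I^*$ itself $m\le h(I^*)+1$. Therefore $\cG_{j'}$ strictly beats $\cG_j$ with probability at most $(2h(I^*)+2)e^{-\Delta}\le2Le^{-\Delta}$. Sum over $j'$ and use $L\le B$.
\end{proof}

\subsection{From the Class to a Regret Bound}

We now place $d'$ copies of the class inside a given constraint sequence.

\begin{lemma}[Embedding]\label{lem:embed}
Let $B,s,\Delta$ satisfy~\eqref{eq:Delta}. Let $W_1,\dots,W_B\subseteq[T]$ be consecutive intervals starting at round $1$. For $z\in V$ and $c\in[d']$, let $C_{z,c}\subseteq\cX$ be pairwise disjoint and let $n_{z,c}\ge0$. Suppose that for every $j$ and every possible set of targets of block $j$, there are $\cD_t\in\fD_t$ with
\[
\sum_{t\in W_j}\cD_t(C_{z,c})=n_{z,c}\qquad\text{for all these targets $z$ and all $c$}.
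\]
Put $\gamma_{z,c}=1/(4\max\{1,\sqrt{n_{z,c}}\})$ and $\gamma=\max_{z,c}\gamma_{z,c}$. Then every $Q$-query learner has expected regret at least
\[
\frac1{80B}\sum_{z,c}\psi(n_{z,c})-2\gamma Td'B^2Qe^{-\Delta}
\]
on some class of VC dimension at most $300(L+1)^3\Delta d'$.
\end{lemma}

\begin{proof}
\emph{The instance.} Take $d'$ copies $(\cG^c,f^c)$ of the construction. They share the ranks and targets, but have independent vectors $f$ and $\zeta_I$. From now on $\cF_j$ denotes the information from all copies together. Parts (iii) and (iv) of Proposition~\ref{prop:class} remain valid, because the other copies reveal only independent signs, at locations that are already known.

For each $(g^1,\dots,g^{d'})\in\prod_c\cG^c$, put into $\cH$ the function that equals $g^c(z)$ on $C_{z,c}$ and equals $1$ outside the cells. The VC dimension is at most $\log_2|\cH|$, which is within the stated bound. Let $h^\star\in\cH$ correspond to $(f^1,\dots,f^{d'})$. A query to $\cH$ splits into one linear query for each copy. For each copy the oracle finds the first layer $\cG_j^c$ that contains a maximizer, and takes the lexicographically first maximizer in that layer.

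During $W_j$ the adversary uses the distributions associated with the targets of block $j$. If $t\in W_j$ and $x_t\in C_{z,c}$ for a target $z$ of block $j$, set $\gamma_t=\gamma_{z,c}$. In every other case, including all rounds after $W_B$, set $\gamma_t=0$. The label is an independent sign with mean $\gamma_th^\star(x_t)$. Comparing with $h^\star$ shows that the expected regret is at least $\Ex X$, where
\[
X=\sum_t\gamma_t\,\frac{1-h^\star(x_t)\widehat y_t}2\in[0,\gamma T].
\]

\emph{A reference game.} Assign each query to the window of the next prediction. In the reference game, queries of window $j$ are answered by the same rule applied only to the first $j$ layers. Run both games with the same randomness. The reference transcript through window $j$ is a function of $\cF_j$, the values of the $f^c$ on the targets of block $j$, and independent coins. By (iv), each reference query receives a different answer from the real oracle with conditional probability at most $2d'B^2e^{-\Delta}$. The games agree until this first happens. Hence their values of $\Ex X$ differ by at most $2\gamma Td'B^2Qe^{-\Delta}$.

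\emph{Regret in the reference game.} Condition on $\cF_j$. Fix a target $z$ of block $j$, an index $c$, and a round $t\in W_j$ with $x_t\in C_{z,c}$. Let $N$ be the number of earlier visits to this cell during $W_j$. Condition further on the instances so far and on the other target values of block $j$. The sign $f^c(z)$ is still uniform, and it affects $\widehat y_t$ only through $N$ labels. The KL divergence between the two possible laws of one such label is at most $3\gamma_{z,c}^2$. By Pinsker's inequality, the conditional mean of $f^c(z)\widehat y_t$ is at most $\gamma_{z,c}\sqrt{3N/2}$.

Given $\cF_j$, the instances of $W_j$ are independent, so $\Ex[N\mid\cF_j,\,x_t\in C_{z,c}]\le n_{z,c}$. Jensen's inequality gives
\[
\Ex[f^c(z)\widehat y_t\mid\cF_j,\,x_t\in C_{z,c}]\le\gamma_{z,c}\sqrt{3n_{z,c}/2}\le1/2.
\]
When $z$ is a target, the cell therefore contributes at least $\gamma_{z,c}n_{z,c}/4=\psi(n_{z,c})/16$ to the conditional mean of $X$. By (ii), $\Ex X\ge\frac1{80B}\sum_{z,c}\psi(n_{z,c})$ in the reference game. The claimed bound follows on average over the construction, and hence for some fixed outcome of it.
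\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:hints}]
Set
\[
\Delta=\Big\lfloor\frac d{300(\lceil\log_2K\rceil+1)^3}\Big\rfloor,\quad s=\min\{\Delta,T\},\quad B=\min\{K,\lfloor T/s\rfloor\},\quad n=\Big\lfloor\frac T{sB}\Big\rfloor.
\]
If $C$ is large and $c$ is small, then~\eqref{eq:Delta} holds and $B^2Qe^{-\Delta}\le1/160$. We apply Lemma~\ref{lem:embed} with $d'=1$ and windows of $sn$ rounds.

For hints, assign $n$ rounds of $W_j$ to each slot $a$. The cell of $(j,a,i)$ consists of the points $(t,i)$ with $t$ assigned to that slot. In those rounds the adversary plays $(t,i)$, where $i$ is the target option if there is one. For smoothness, let $\cX=V$, with singleton cells. During $W_j$ the adversary plays uniformly on $s$ points of block $j$, one from each slot, including all the targets. This distribution is $B^{-2}$-smooth, and hence $\sigma$-smooth.

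In both cases $n_{z,1}=n$. Since $T\le2sBn$, we have $2\gamma T\le sB\sqrt n$. The regret is therefore at least
\[
sB\sqrt n\Big(\frac1{80}-\frac1{160}\Big)\ge\frac{\sqrt{sBT/2}}{160}.
\]
The theorem follows from $sB\ge\frac12\min\{T,\Delta K\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=1$ and $\Delta=\lceil\log(160T^4Q)\rceil$. Put $D=300(\lceil\log_2T\rceil+1)^3\Delta=O(\log^4(TQ))$ and $d'=\lfloor d/D\rfloor\ge1$. Choose a $d'$-grid of value at least $\Lambda_{d'}/2$. Its order $B$ is at most $T$, so~\eqref{eq:Delta} holds. Apply Lemma~\ref{lem:embed} with the windows and cells of this grid: when option $i$ is the target of block $j$, the adversary uses the load $m_{j,i}$. The regret is at least $\Lambda_{d'}/160-1/320\ge\Lambda_{d'}/320$. Lemma~\ref{lem:basic} gives $\Lambda_{d'}\ge\Lambda_d/\sqrt{3D}$.
\end{proof}

\section{Oracle-Efficient Learning under Arbitrary Constraints}\label{sec:upper}

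We now show that an oracle-efficient learner can match the grid value. In this section $\Lambda$ stands for $\Lambda_d(\fD)$.

\begin{theorem}[Regret Bound for Arbitrary Constraints]\label{thm:upper}
For every $\fD$ and $d\ge1$ there are $O(\log T)$ measures on $\cX$, depending only on $\fD$ and $d$, with which Algorithm~\ref{alg} has expected regret $O(G\Lambda\log T)$ for every class of pseudo-dimension at most $d$ and every adaptive adversary. The algorithm makes $\mathrm{poly}(T,\log|\cX|)$ oracle calls. Given the masses of these measures and samplers for them, its expected running time is also $\mathrm{poly}(T,\log|\cX|)$. For binary classification it needs only ordinary ERM calls and can be made proper.
\end{theorem}

\subsection{Reference Measures}

For $r\ge1$, let $m\wedge r$ denote the measure $x\mapsto\min\{m(x),r\}$. This cap lets us treat repeated visits to a single point separately.

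\begin{lemma}[Reference Measures]\label{lem:reference}
Let $a,r\ge1$ and $\tau=dr$. There are a measure $\nu$, a partition of $[T]$ into $J$ intervals, and a number $b\le2\tau$, such that
\[
|\nu|\le72a\Lambda^2/d,\qquad Jb\le12\Lambda\sqrt r,
\]
and for every interval $W$ of the partition, every $m\in\cM(W)$ and every $S\subseteq\cX$,
\begin{equation}\label{eq:small}
\nu(S)\le a\tau\quad\Longrightarrow\quad(m\wedge r)(S)\le b.
\end{equation}
\end{lemma}

\begin{proof}
We begin with a splitting fact. Let $u$ be a measure with $|u|\le\tau$ and $u(x)\le r$ for all $x$. Put the points of its support into $d$ cells, one at a time, always using the lightest cell. Each cell ends with mass at most $2r$, and $\psi(z)\ge z/(2\sqrt r)$ on $[0,2r]$. So the $\psi$-values of the cells add up to at least $|u|/(2\sqrt r)$.

Suppose first that $2\Lambda\sqrt r<\tau$. Take $\nu=0$, $J=1$ and $b=2\Lambda\sqrt r$. If~\eqref{eq:small} failed, there would be $m\in\cM([T])$ and $u\le m\wedge r$ with $b<|u|\le\tau$. Splitting $u$ would give a grid of order one and value greater than $\Lambda$, which is impossible.

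Now suppose that $2\Lambda\sqrt r\ge\tau$. Let $b=\tau+1$ and $B=\lfloor4\Lambda\sqrt r/\tau\rfloor+1\le6\Lambda\sqrt r/\tau$. Start with $\nu=0$ and $t_0=1$, and repeat the following step.
\begin{quote}
Find the smallest $t_1\in[t_0,T]$ for which some $m\in\cM([t_0,t_1])$ and some $S$ satisfy $\nu(S)\le a\tau$ and $(m\wedge r)(S)\ge\tau$. Choose $u\le m\wedge r$ supported on $S$ with $|u|=\tau$, and add $2au$ to $\nu$.
\end{quote}
If no such $t_1$ exists, make $[t_0,T]$ the last interval and stop. After $B$ steps with the same $t_0$, \emph{close} the interval $[t_0,t_1]$, using the latest $t_1$. Then set $t_0=t_1+1$, and stop if $t_0>T$. Since $\nu$ only grows, $t_1$ never decreases. Hence each of the $B$ measures $u$ chosen for a closed interval is dominated by a load of that interval.

To check~\eqref{eq:small}, let $\nu(S)\le a\tau$ for the final $\nu$. Then this inequality held at every step. For a closed interval $[t_0,t_1]$, minimality of $t_1$ shows that the rounds before $t_1$ give $S$ capped mass less than $\tau$. Round $t_1$ adds at most $1$. For an unclosed last interval, the capped mass is less than $\tau$ by the stopping rule.

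We claim that fewer than $B$ intervals are closed. Suppose not, and let $(S_k,u_k)$ for $k\le B^2$ be the choices in the first $B^2$ steps. The sets $S_k'=S_k\setminus\bigcup_{k<\ell\le B^2}S_\ell$ are disjoint. At step $\ell$ we had $2a\sum_{k<\ell}u_k(S_\ell)\le a\tau$, so
\[
\sum_ku_k(S_k')\ge B^2\tau-\sum_\ell\sum_{k<\ell}u_k(S_\ell)\ge B^2\tau/2.
\]
Split each restriction $u_k|_{S_k'}$ into $d$ cells, and extend the $B$-th interval to time $T$. The result is a $d$-grid of order $B$, with value at least $B\tau/(4\sqrt r)>\Lambda$. This contradiction proves the claim.

Consequently $J\le B$, and at most $B^2$ steps are taken. Thus $|\nu|\le2a\tau B^2\le72a\Lambda^2/d$ and $Jb\le2\tau B\le12\Lambda\sqrt r$.
\end{proof}

\subsection{The Potential and the Algorithm}

Let $F(w)=\max_{h\in\cH}\ip wh$. For a measure $v$, let $\xi_v$ be the sum of $\pm\be_x$ over the points $x$ of a Poisson process of intensity $v$, with independent uniform signs. For $\Gamma\in\R^\cX$, define the potential and its curvature by
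\begin{align*}
\Phi(\Gamma,v)&=\Ex F(\Gamma+\xi_v),\\
\kappa(x;\Gamma,v)&=\Ex\Big[\tfrac12F(\Gamma+\xi_v+\be_x)+\tfrac12F(\Gamma+\xi_v-\be_x)-F(\Gamma+\xi_v)\Big].
\end{align*}
We use one standard fact about the class. There is an absolute constant $c_0\ge2$ such that, if $\cH\subseteq[-1,1]^\cX$ has pseudo-dimension at most $d$, then $\Ex\max_{h\in\cH}\sum_{i\le n}\epsilon_ih(z_i)\le c_0\sqrt{dn}$ for all $z_1,\dots,z_n$ and independent uniform signs $\epsilon_i$~\cite{Dud67,Hau95}. The next lemma is proved in Appendix~\ref{app:potential}.

\begin{lemma}[Properties of the Potential]\label{lem:potential}
For all $\Gamma$, all measures $u,v$ and all $x\in\cX$:
\begin{enumerate}[label=(\alph*),nosep]
\item $F(\Gamma)\le\Phi(\Gamma,v)$, and $\Phi(\Gamma,v+u)\le\Phi(\Gamma,v)+c_0\sqrt{d|u|}$. If $u$ is supported on one point, the last term can be replaced by $\sqrt{|u|}$.
\item $\Phi(\Gamma,v+u)-\Phi(\Gamma,v)\ge\ip u{\kappa(\cdot\,;\Gamma,v+u)}-|u|^2$.
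\item $0\le\kappa(x;\Gamma,v)\le\min\{1,v(x)^{-1/2}\}$.
\item If $\bar h=\Ex\,\opt(\Gamma+\xi_v)$ and $|g|\le1$, then $\Phi(\Gamma+g\be_x,v)\le\Phi(\Gamma,v)+g\bar h(x)+2\kappa(x;\Gamma,v)$.
\end{enumerate}
\end{lemma}

The algorithm has one scale for each curvature level $\theta\in\Theta=\{2^{-1},\dots,2^{-I}\}$, where $I=\lceil\log_2\sqrt T\rceil$. Its parameters are
\[
r_\theta=\theta^{-2},\quad\tau_\theta=dr_\theta,\quad A=16c_0^2,\quad a=2A+5,\quad\delta=\frac1{8T},\quad\alpha=\frac\delta{72aT^2}.
\]
Let $\nu^\theta,J_\theta,b_\theta$ be given by Lemma~\ref{lem:reference} with this $a$ and with $r=r_\theta$. Note that $\delta\le\theta/4$ and $\alpha|\nu^\theta|\le\delta$ for every $\theta\in\Theta$.

\begin{algorithm}[t]
\caption{Perturbed Leader with Removal and Refill}\label{alg}
\DontPrintSemicolon
\KwIn{the measures $\nu^\theta$, $\theta\in\Theta$}
$\Gamma\gets0$, $\pi\gets0$; $v^\theta\gets\nu^\theta$ and $N_\theta\gets0\in\mathbb Z^\cX$ for all $\theta$. Throughout, $v$ denotes $\pi+\sum_\theta v^\theta$.\;
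\For{$t\gets1$ \KwTo $T$}{
 \Repeat{a pass makes no removal}{
  Form a new estimate $\widehat\kappa:\cX\to[0,1]$ of $\kappa(\cdot\,;\Gamma,v)$. Let $U_\theta=\{x:\widehat\kappa(x)\ge\theta\}$.\;
  \If{the estimate of $v^\theta(U_\theta)$ is at least $2\delta$ for some $\theta$}{
   \emph{Removal:} for one such $\theta$, multiply $v^\theta$ by $1-\alpha$ on $U_\theta$.\;
   \emph{Refill:} if the estimate of $|\nu^\theta-v^\theta|$ is at least $(A+1)\tau_\theta$, set $v^\theta\gets\nu^\theta$.\;
  }
 }
 Receive $x_t$. Let $\widehat y_t$ be the average of $\opt(\Gamma+\xi_v)(x_t)$ over $T$ new draws of $\xi_v$.\;
 Receive $y_t$. Choose $g_t\in[-1,1]$ such that $-Gg_t$ is a subgradient of $l(\cdot,y_t)$ at $\widehat y_t$.\;
 $\Gamma\gets\Gamma+g_t\be_{x_t}$.\;
 \ForEach{$\theta$ with $x_t\in U_\theta$}{
  Increase $N_\theta(x_t)$ by one. \emph{Pin:} if it now equals $r_\theta$, add $4r_\theta$ to $\pi(x_t)$.\;
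 }
}
\end{algorithm}

We first analyze an \emph{ideal run}, in which any estimate with error greater than $\delta$ is replaced by the exact value. For $\widehat\kappa$, the error is measured in the supremum norm. Section~\ref{sec:implement} shows that the actual run coincides with the ideal one with probability at least $1-1/T$.

\subsection{Regret Analysis}

Let $M_\theta$ be the total mass removed from $v^\theta$, and let $R_\theta$ be the number of its refills.

\begin{lemma}[Removals Pay for Refills]\label{lem:refill}
At every moment, $M_\theta\ge A\tau_\theta R_\theta$, and the removals and refills so far have changed $\Phi(\Gamma,v)$ by a total of at most $-\frac14\sum_\theta\theta M_\theta$. The number of removals in the whole run is at most a fixed polynomial in $T$.
\end{lemma}
\begin{proof}
A removal takes away a measure $u$ with $\alpha\delta\le|u|\le\delta$, supported where $\kappa\ge\theta-\delta$. By Lemma~\ref{lem:potential}(b), it lowers $\Phi$ by at least $(\theta-2\delta)|u|\ge\theta|u|/2$. A refill restores a mass $\rho\ge A\tau_\theta$. By part (a), it raises $\Phi$ by at most
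\[
c_0\sqrt{d\rho}\le c_0\rho\sqrt{d/(A\tau_\theta)}=\theta\rho/4.
\]
The total mass restored is at most the total mass removed. This proves the first two claims.

Initially $\Phi\le c_0\sqrt{72aI}\,\Lambda$, and always $\Phi\ge F(\Gamma)\ge-T$. An update of $\Gamma$ raises $\Phi$ by at most $1$. A pin raises it by at most $2\sqrt{r_\theta}=2\theta r_\theta$, so all pins together raise it by at most
\begin{equation}\label{eq:pins}
2\sum_\theta\theta|N_\theta|\le2T.
\end{equation}
Hence $\sum_\theta M_\theta$ is polynomially bounded. So is the number of removals, since each has mass at least $\alpha\delta$.
\end{proof}

At the end of the run, $|N_\theta|$ is the number of rounds in which the estimated curvature at $x_t$ was at least $\theta$. The constraints on the adversary enter through the following bound on this number.

\begin{lemma}[Few Rounds Have High Curvature]\label{lem:count}
$\Ex|N_\theta|\le24\Lambda/\theta+4\tau_\theta\,\Ex R_\theta$.
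\end{lemma}
\begin{proof}
We drop the index $\theta$ from $r,\tau,b,J$. Let $U_t$ and $v_t^\theta$ be the values of $U_\theta$ and $v^\theta$ at the prediction in round $t$. Once $x$ is pinned at scale $\theta$, Lemma~\ref{lem:potential}(c) gives $\widehat\kappa(x)\le\theta/2+\delta<\theta$ for the rest of the run. Thus $N_\theta(x)\le r$ for every $x$.

Group the rounds into \emph{pieces}. Two rounds are in the same piece if they lie in the same interval of Lemma~\ref{lem:reference} and their predictions are preceded by the same number of refills of $v^\theta$. We index a piece by this interval and this number. At most $J+R_\theta$ pieces are nonempty. For a piece $P$, let
\[
N_P(x)=\sum_{t\in P}\ind{x\in U_t}\ind{x_t=x},\qquad\mu_P(x)=\sum_{t\in P}\ind{x\in U_t}\cD_t(x).
\]

\emph{The set $S=\bigcup_{t\in P}U_t$ is small.} Let $t^*$ be the last round of $P$, and let $S_0=\{x:v_{t^*}^\theta(x)\le\nu^\theta(x)/2\}$. By the refill rule,
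\[
\nu^\theta(S_0)\le2|\nu^\theta-v^\theta_{t^*}|\le2(A+2)\tau.
\]
The measure $v_t^\theta$ does not increase during $P$, so $\nu^\theta\le2v_t^\theta$ outside $S_0$ for all $t\in P$. The inner loop stops only when $v_t^\theta(U_t)\le3\delta$. Therefore $\nu^\theta(S)\le2(A+2)\tau+6T\delta\le a\tau$. The measure $\mu_P$ is supported on $S$, and it is dominated by a load of the interval containing $P$. By~\eqref{eq:small}, in every ideal run,
\begin{equation}\label{eq:piece}
|\mu_P\wedge r|\le b.
\end{equation}

\emph{From loads to visits.} We use a standard truncation argument~\cite{Len77}. Fix $x$ and the index of a piece $P$. Let
\[
Y_t=\ind{t\in P,\,x\in U_t}\ind{x_t=x},\qquad p_t=\ind{t\in P,\,x\in U_t}\cD_t(x).
\]
The number $p_t$ is determined before $x_t$ is drawn, and it is the conditional mean of $Y_t$. We have
\[
\min\{N_P(x),r\}\le\sum_tY_t\ind{p_1+\dots+p_t\le r}+r\,\ind{\mu_P(x)>r}.
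\]
Each of the two terms on the right has expectation at most $\Ex\min\{\mu_P(x),r\}$. The left side equals $N_P(x)$. Summing over $x$ and $P$ and using~\eqref{eq:piece}, we obtain
\[
\Ex|N_\theta|\le2b(J+\Ex R_\theta)\le24\Lambda\sqrt r+4\tau\,\Ex R_\theta.\qedhere
\]
\end{proof}

We now bound the regret of the ideal run. Let $\kappa_t$ and $\bar h_t$ be the curvature and the mean leader at the prediction in round $t$, and let $\Gamma_T=\sum_tg_t\be_{x_t}$. By convexity, the regret is at most $G\big(F(\Gamma_T)-\sum_tg_t\widehat y_t\big)$. Also $\Ex|\widehat y_t-\bar h_t(x_t)|\le T^{-1/2}$. Since the scales are dyadic,
\[
\kappa_t(x_t)\le\delta+2^{-I}+\sum_\theta\theta\,\ind{x_t\in U_\theta\text{ in round }t}.
\]
Add up all changes of the potential. We use Lemma~\ref{lem:potential}(d) for the updates of $\Gamma$, inequality~\eqref{eq:pins} for the pins, and Lemma~\ref{lem:refill} for the removals and refills. As the final potential is at least $F(\Gamma_T)$, we get
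\[
F(\Gamma_T)-\sum_tg_t\bar h_t(x_t)\le c_0\sqrt{72aI}\,\Lambda+3\sqrt T+\sum_\theta\theta\Big(4|N_\theta|-\frac A4\tau_\theta R_\theta\Big).
\]
By Lemma~\ref{lem:count} and $A\ge64$, each term of the last sum has expectation at most $96\Lambda$. The expected regret is thus at most
\[
G\big(c_0\sqrt{72aI}\,\Lambda+96I\Lambda+4\sqrt T\big)=O(G\Lambda\log T).
\]

\subsection{Completing the Proof of Theorem~\ref{thm:upper}}\label{sec:implement}

It remains to produce the estimates. By Lemma~\ref{lem:refill}, the ideal run needs only polynomially many of them.

To form $\widehat\kappa$, draw and store $O(\delta^{-2}\log(T|\cX|))$ independent copies of $\Gamma+\xi_v$. Define $\widehat\kappa(x)$ as the average, over the stored vectors, of the integrand in the definition of $\kappa$. Evaluating it at a point takes three oracle calls per stored vector. The integrand lies in $[0,1]$. By Hoeffding's inequality and a union bound, the error is at most $\delta$ on all of $\cX$, except with probability $T^{-C}$ for any desired constant $C$.

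The ratio $v^\theta(x)/\nu^\theta(x)$ equals $(1-\alpha)^k$, where $k$ counts the removals since the last refill whose set contained $x$. It can be computed from the stored vectors. We can therefore sample $\xi_{v^\theta}$ by thinning a Poisson process of intensity $\nu^\theta$. Because $|\nu^\theta|=O(T^2)$, polynomially many samples also estimate $v^\theta(U_\theta)$ and $|\nu^\theta-v^\theta|$ to within $\delta$, again except with probability $T^{-C}$. The measure $\pi$ has at most $T$ atoms and is stored explicitly.

For large enough $C$, the actual and ideal runs coincide with probability at least $1-1/T$. The remaining event adds $O(G)$ to the expected regret. The actual algorithm stops making removals if it reaches the bound of Lemma~\ref{lem:refill}. We also cap each Poisson sample at a large polynomial size, and count a binding cap as a failure. The number of oracle calls is then polynomial in every execution.

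In binary classification, $G=1/2$ and $g_t=y_t$, so every query is an integer vector. The loss is linear, and $y_t$ is chosen without seeing the current draw of $\xi_v$. A single leader $\opt(\Gamma+\xi_v)\in\cH$ therefore has the same expected loss as $\bar h_t$, and using it makes the learner proper.\qed

\section{Discussion, Additional Results, and Open Problems}

\paragraph{Evaluating the Grid Value.}
Theorem~\ref{thm:main} reduces the analysis of a new constraint to a packing problem. The following proposition, proved in Appendix~\ref{app:examples}, gives the entries of Table~\ref{tab}. Disjoint hints are the case $P=T$, and ordinary smoothness is the case $S=1$.

\begin{proposition}[Examples]\label{prop:examples}
Let $d\le T$. To avoid rounding, let $T,d,K,P,S,1/\sigma$ and $|\cX|$ be powers of $4$.
\begin{enumerate}[label=(\alph*)]
\item Let $d\le P\le T$. If $Z_1,\dots,Z_P$ are disjoint sets of $K$ hints and $Z_{t+P}=Z_t$, then
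\[\Lambda_d=\Theta\big(\min\{T,\ \sqrt{dT}K^{1/4}+\sqrt{dPK}\}\big).\]
\item Divide the horizon into $S\le T$ equal phases. Let the adversary be $\sigma$-smooth in phase $p$ with respect to the uniform distribution on $\cX_p$, where the sets $\cX_p$ are disjoint and their sizes are multiples of $d/\sigma$. Then
\[\Lambda_d=\Theta\big(\min\{T,\ \sqrt{dT/\sigma},\ \sqrt{dT}(S/\sigma)^{1/4}\}\big).\]
\item If there is no constraint and $|\cX|\ge d$, then $\Lambda_d=\Theta(\min\{T,\sqrt T(d|\cX|)^{1/4}\})$.
\end{enumerate}
\end{proposition}

\paragraph{Open Problems.}
Our lower bounds are for black-box access to a worst-case class, so particular classes can be easier. Within this model, three questions remain.
\begin{enumerate}
\item We have not determined the logarithmic factors in Theorem~\ref{thm:main}. In particular, Theorem~\ref{thm:hints} gives $\exp(\Omega(d/\log^3K))$ calls and does not establish $2^{\Omega(d)}$ uniformly in $K$.
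\item Algorithm~\ref{alg} makes polynomially many calls per round, while the algorithms of~\cite{HHSY22} make one or two. Can a constant number of calls per round attain $\widetilde O(\Lambda_d)$? Also, the reference measures require no oracle calls, but we do not bound the time needed to compute them from a description of $\fD$.
\item Our sets $\fD_t$ are fixed in advance. What replaces the grid value when $\fD_t$ depends on the earlier instances, as it does for a walk on a known graph?
\end{enumerate}

\appendix

\section{Linear Queries on the Cube}\label{app:cube}

Define
\[
\eta(u)=u\tanh u-\varphi(u)=\int_0^{|u|}\frac{y}{\cosh^2y}\,dy.
\]
This function increases with $|u|$, from $0$ to the limit $\log2$. The integral gives
\begin{equation}\label{eq:eta}
\eta(u)\ge\frac{u^2}{2\cosh^2u},\qquad\eta(u)\ge\frac15\min\{1,u^2\}.
\end{equation}
The expression minimized in $q_k(w)$ tends to $\|w\|_1$ as $\lambda\to\infty$, and its derivative is $(\sum_z\eta(\lambda w_z)-k)/\lambda^2$. Hence $q_k(w)\le\|w\|_1$, with equality if $|\mathrm{supp}\,w|\log2\le k$. Otherwise the infimum is attained at the $\lambda$ for which $\sum_z\eta(\lambda w_z)=k$.

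\subsection{Proof of Lemma~\ref{lem:code}}

Let $\epsilon$ be uniform in $\{\pm1\}^n$. We first show that for every $w$,
\begin{equation}\label{eq:tail}
\Pr[\ip w\epsilon\ge q_k(w)]\ge e^{-(\sqrt k+3)^2}.
\end{equation}
Put $k'=(\sqrt k+2)^2$. If $|\mathrm{supp}\,w|\log2\le k'$, then $\ip w\epsilon=\|w\|_1$ with probability at least $e^{-k'}$, which suffices. Otherwise choose $\lambda>0$ with $\sum_z\eta(\lambda w_z)=k'$, and let
\[
Y=\lambda\ip w\epsilon-\sum_z\varphi(\lambda w_z).
\]
Under the probability measure with density $e^Y$, the signs are independent with means $\tanh(\lambda w_z)$. Under this measure $Y$ has mean $k'$, and its variance is $\sum_z(\lambda w_z)^2/\cosh^2(\lambda w_z)\le2k'$ by~\eqref{eq:eta}. By Chebyshev's inequality, the event $|Y-k'|\le2\sqrt{k'}$ has tilted probability at least $1/2$. Its uniform probability is therefore at least
\[
\tfrac12e^{-k'-2\sqrt{k'}}\ge e^{-(\sqrt k+3)^2}.
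\]
On this event $Y\ge k$, and hence $\ip w\epsilon\ge q_k(w)$. This proves~\eqref{eq:tail}.

Halfspaces in $\R^n$ have VC dimension $n+1$. By the Sauer--Shelah lemma, they cut out at most $(2^n+1)^{n+1}\le2^{(n+1)^2}$ subsets of the cube. Draw $\lceil(n+1)^2e^{(\sqrt k+3)^2}\rceil$ independent uniform points. They miss any one of the sets in~\eqref{eq:tail} with probability at most $e^{-(n+1)^2}$. With positive probability they meet all of these sets, and we take $\cC$ to be such an outcome.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}

There is nothing to prove if $q_k(w)=\|w\|_1$. Otherwise rescale $w$ so that the infimum is attained at $\lambda=1$. Then, by~\eqref{eq:eta},
\[
q_k(w)=k+\sum_z\varphi(w_z),\qquad\sum_z\min\{1,w_z^2\}\le5k.
\]
Condition on $O$ and fix $a\ge1$. Apply a Chernoff bound with parameter $1/p_a$ and a union bound over the list. Except with probability $e^{-\Delta}$, every entry of $\cA_a$ scores at most
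\[
p_a(\rho+\Delta)+\sum_{z\in O\cap U_a}p_a\varphi(w_z/p_a).
\]
Since $\sum_ap_a\le1$, outside these $m$ failure events we have
\begin{equation}\label{eq:score}
\max_{g\in\cA}\ip wg\le\rho+\Delta+\sum_z\varphi(w_z)+\sum_zY_z,\qquad
Y_z=\begin{cases}p_a\varphi(w_z/p_a)-\varphi(w_z),&z\in O\cap U_a,\\ w_zf(z)-\varphi(w_z),&z\notin O.\end{cases}
\end{equation}
Unconditionally, the variables $Y_z$ are independent. They satisfy $|Y_z+\varphi(w_z)|\le|w_z|$ and $Y_z\le|w_z|-\varphi(w_z)\le\log2$. So $Y_z'=\max\{Y_z,-3\}$ takes values in an interval of length at most $4\min\{1,|w_z|\}$.

We check that $\Ex Y_z'\le0$ for $z\in U_a$. Suppose first that $|w_z|+\varphi(w_z)\le3$. Then $Y_z'=Y_z$, and
\[
\Ex Y_z=p_a^2\varphi(w_z/p_a)-\varphi(w_z)\le0,
\]
because $\varphi(u)/u^2$ decreases with $|u|$. (For $a=0$ the first term is absent.) Suppose instead that $|w_z|+\varphi(w_z)>3$. With probability at least $1/4$ we have $z\notin O$ and $w_zf(z)<0$, in which case $Y_z'=-3$. Hence $\Ex Y_z'\le-\frac34+\frac34\log2<0$.

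Hoeffding's inequality now gives
\[
\Pr\Big[\sum_zY_z'>7\sqrt{k\Delta}\Big]\le\exp\Big(-\frac{2\cdot49k\Delta}{16\cdot5k}\Big)\le e^{-\Delta}.
\]
Outside all $m+1$ failure events, the bound in~\eqref{eq:score} is at most $\rho+\Delta+7\sqrt{k\Delta}+\sum_z\varphi(w_z)\le q_k(w)$.\qed

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

The function $F$ is convex, subadditive, and $1$-Lipschitz in each coordinate. In particular, the integrand that defines $\kappa$ lies in $[0,1]$. We may write $\xi_{v+u}=\xi_v+\xi_u$ with independent summands.

(a) The first inequality is Jensen's. By subadditivity, adding $u$ raises $\Phi$ by at most $\Ex F(\xi_u)$. Condition on the Poisson points, apply the Rademacher bound, and use Jensen's inequality to get $\Ex F(\xi_u)\le c_0\sqrt{d|u|}$. If $u$ is supported on $x$, then $\Ex F(\xi_u)\le\Ex|\xi_u(x)|\le\sqrt{|u|}$.

(b) The coordinate $\xi_v(x)$ is the difference of two independent Poisson variables of mean $v(x)/2$. Differentiating the Poisson weights gives $\partial\Phi/\partial v(x)=\kappa(x;\Gamma,v)$. Thus
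\[
\Phi(\Gamma,v+u)-\Phi(\Gamma,v)=\int_0^1\ip u{\kappa(\cdot\,;\Gamma,v+su)}\,ds.
\]
The vector $\xi_{(1-s)u}$ is zero with probability at least $1-|u|$. So $\kappa(\cdot\,;\Gamma,v+su)\ge\kappa(\cdot\,;\Gamma,v+u)-|u|$ pointwise, and the claim follows.

(c) Condition on the coordinates of $\xi_v$ other than $x$. As a function of the integer $\xi_v(x)$, the value $F(\Gamma+\xi_v)$ is convex and $1$-Lipschitz. Its second differences are nonnegative and add up to at most $2$. By Fourier inversion and the inequality $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$,
\[
\kappa(x;\Gamma,v)\le\max_k\Pr[\xi_v(x)=k]\le\frac1{2\pi}\int_{-\pi}^\pi e^{-v(x)(1-\cos y)}\,dy\le\sqrt{\frac\pi{8v(x)}}\le v(x)^{-1/2}.
\]

(d) Let $w=\Gamma+\xi_v$ and $h=\opt(w)$. The function $g\mapsto F(w+g\be_x)-F(w)-gh(x)$ is convex and nonnegative. On $[-1,1]$ it is therefore at most the sum of its values at $\pm1$, which equals $F(w+\be_x)+F(w-\be_x)-2F(w)$. Take expectations.\qed

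\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\paragraph{Upper bounds.}
Consider a grid of order $B$ and value $\lambda$, and write $n_{j,i,c}=m_{j,i}(C_{j,i,c})$. We already know that $\lambda\le T$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\lambda\le\frac1B\sum_{j,i,c}\sqrt{n_{j,i,c}}\le\Big(d\sum_{j,i,c}n_{j,i,c}\Big)^{1/2}\le\sqrt{dTB}.
\end{equation}

(a) We may assume that the cells contain only hints, of which there are $PK$. Each hint is available at most $|W_j|/P+1$ times during $W_j$, so $n_{j,i,c}\le|C_{j,i,c}|(|W_j|/P+1)$. Cauchy--Schwarz gives
\[
\lambda\le\frac1B\sqrt{PK}\sqrt{dB(T/P+B)}=\sqrt{dTK/B+dPK}.
\]
Use this bound if $B\ge\sqrt K$, and~\eqref{eq:CS} otherwise.

(b) The cells are disjoint, so each round contributes at most $1/\sigma$ to $\sum n_{j,i,c}$. By~\eqref{eq:CS}, $\lambda\le\sqrt{dT/\sigma}$. Let $\mu$ be the sum of the $S$ base measures. Then $n_{j,i,c}\le|W_j|\mu(C_{j,i,c})/\sigma$, and Cauchy--Schwarz gives $\lambda\le\sqrt{dTS/(\sigma B)}$. The geometric mean of this bound and $\sqrt{dTB}$ is $\sqrt{dT}(S/\sigma)^{1/4}$.

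(c) At most $|\cX|$ cells are nonempty, so $\lambda\le B^{-1}\sqrt{|\cX|\cdot BT}$. Again take the geometric mean with $\sqrt{dTB}$.

\paragraph{Lower bounds.}
In each case we choose a power of two $B\le T/d$ and use $B$ equal windows. We give each pair $(j,i)$ a load that is spread evenly over $d$ cells of its own. Such a grid has value $dB\sqrt{T/(dB)}=\sqrt{dTB}$, which matches the claim.

(a) Let $B=\min\{T/d,\max\{\sqrt K,PK/T\}\}$. Arrange the hints in $P$ rows and $K$ columns. A window visits $\min\{P,T/B\}\ge d$ rows equally often. An option plays one column of these rows, and we split the points it plays into $d$ equal cells. If $B^2\le K$, each pair $(j,i)$ gets a separate column. Otherwise $B^2>K\ge BT/P$, so $T/B<P$. Any two windows then have equal or disjoint sets of rows, and each such set belongs to $T/P$ windows. Their $BT/P\le K$ options get separate columns.

(b) Let $B=\min\{T/d,1/\sigma,\sqrt{S/\sigma}\}$. Split each $\cX_p$ into $1/\sigma$ equal sets, and each of these into $d$ equal parts. A phase meets $\max\{1,B/S\}$ windows, which together have at most $1/\sigma$ options. Assign these options separate sets, on which they play uniformly during the phase. Cell $c$ of an option is the union of the $c$-th parts of its sets.

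(c) Let $B=\min\{T/d,\sqrt{|\cX|/d}\}$ and use $dB^2$ singleton cells.\qed

\end{document}
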